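# Optimal Capacity Independent Rates for Online Classification in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a kernel or coefficient space approximates the Bayes rule with exponent $\beta$, and that the labels have Tsybakov noise exponent $q$. Without capacity assumptions, the known bounds for efficient classifiers stop at $T^{-\beta/(1+\beta)}$, whatever $q$ is. We give a polynomial time online algorithm, with no tuning parameter, whose excess misclassification error is $O((\log T/T)^{\beta(q+1)/(\beta+q+1)})$ when the approximants are uniformly bounded. This exponent is minimax optimal, and the same upper bound holds for approximation in $L^2$. No norm regularized scheme with a monotone convex loss can pass $\beta/(1+\beta)$. For $q=\infty$, $\beta<1$ and approximation in $L^p$, the minimax exponent is $\beta$ for every $p$. For each $p\ne2$, however, reaching it would solve a testing problem that we prove hard for low-degree polynomials. For $p=1$ and $\beta\le\sqrt5-2$, this holds for every exponent above $\beta/(1+\beta)$.

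**Key words:** Classification algorithm; online learning; coefficient regularization; minimax rate; statistical-computational gap

## 0 Introduction

Support vector machines and related classifiers are trained by minimizing a regularized convex loss. Their online versions read each example once. They can be analyzed with no assumption on the capacity of the hypothesis space, which is valuable in high dimension. This paper asks how fast a capacity independent method can learn, and when the best rate is available in polynomial time.

Let $X$ be a measurable space and $Y=\{1,-1\}$. Let $\{(x_t,y_t)\}_{t=1}^T$, $T\ge2$, be drawn independently from an unknown distribution $\rho$ on $X\times Y$. The regression function is $f_\rho(x)=E(y\mid x)$ and the Bayes rule is $f_c=\operatorname{sgn}(f_\rho)$, where $\operatorname{sgn}(0)=1$. The excess misclassification error of a classifier $C$ is
$$\Delta(C)=\operatorname{Prob}\{C(x)\ne y\}-\operatorname{Prob}\{f_c(x)\ne y\}=\int_{\{C\ne f_c\}}|f_\rho|\,d\rho_X .$$

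Let $H$ be a separable Hilbert space and let $\Phi:X\to H$ be measurable with $\|\Phi(x)\|\le1$. Write $f_\alpha(x)=\langle\alpha,\Phi(x)\rangle$. This covers the reproducing kernel Hilbert space of any Mercer kernel bounded by 1. It also covers coefficient regularization, where $H=R^m$ and
$$\Phi(x)=m^{-1/2}\big(K(x,\bar x_1),\dots,K(x,\bar x_m)\big)$$
for centres $\bar x_i$ and any kernel with $|K|\le1$.

For a convex loss $\phi$, the regularization scheme and its online version are
$$\alpha_{z,\lambda}=\arg\min_{\alpha\in H}\Big\{\frac1T\sum_{t=1}^T\phi(y_tf_\alpha(x_t))+\frac\lambda2\|\alpha\|^2\Big\},\tag{0.1}$$
$$\alpha_1=0,\qquad\alpha_{t+1}=\alpha_t-\eta_t\big(\lambda\alpha_t+\phi'_-(y_tf_{\alpha_t}(x_t))\,y_t\Phi(x_t)\big).\tag{0.2}$$
Learning rates require an approximation condition, such as
$$\inf_{\alpha\in H}\Big\{\int_X|f_\alpha-f_c|^p\,d\rho_X+\lambda\|\alpha\|^2\Big\}\le c\lambda^\beta,\qquad 0<\lambda\le1,\tag{0.3}$$
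where $1\le p<\infty$ and $0<\beta\le1$. Only the sign of $f_\rho$ enters (0.3), so $|f_\rho|$ may be arbitrarily rough.

Tian and Sheng [1], following Ying and Zhou [2], studied (0.2) in coefficient space. For the hinge loss and $p=1$ they obtained every exponent below $\beta/(2+2\beta)$. The last iterate bound of Shamir and Zhang [3] raises this to $\beta/(1+\beta)$.

One expects faster rates under the Tsybakov noise condition [4]
$$\rho_X\{|f_\rho|<h\}\le(h/h_0)^q,\qquad h>0.\tag{0.4}$$
Here $0<h_0\le1$, and $q=\infty$ means that $|f_\rho|\ge h_0$ almost everywhere. But the fast rates for support vector machines [5, 6] also use an entropy bound, and their exponent returns to $\beta/(1+\beta)$ as that bound becomes vacuous. Aggregating exponentially many experts, as in [7], gives fast rates at exponential cost.

Efficient methods for noisy halfspaces do not fill this gap. The online algorithm of [8] competes with the worst noise level rather than with the Bayes rule. Under a margin assumption alone, there is evidence that efficient methods cannot improve on $T^{-1/2}$ [9]. We know of no published polynomial time method that passes $\beta/(1+\beta)$ under (0.3) and (0.4) alone.

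Our algorithm replaces the vector $\alpha_t$ by finite rank operators. Put $\psi(x)=(1,\Phi(x))/\sqrt2\in R\oplus H$ and $h_j=2^{-j}$ for $0\le j\le\lceil\log_2T\rceil$. For $\sigma=\pm1$ and each $j$, start from $A_1^{\sigma,j}=0$ and define
$$W_t^\sigma(x)=\sum_jh_j\big\langle\psi(x),\exp(A_t^{\sigma,j})\psi(x)\big\rangle,\qquad F_t=\frac{W_t^{+}-W_t^{-}}{W_t^{+}+W_t^{-}},\tag{0.5}$$
$$A_{t+1}^{\sigma,j}=A_t^{\sigma,j}+\log\Big(1+\frac{h_j}{4}\,y_t\big(\sigma-F_t(x_t)\big)\Big)\,\psi(x_t)\otimes\psi(x_t).\tag{0.6}$$
At time $t$ it predicts a random sign with mean $F_t(x_t)$. Its final classifier is $C_T=\operatorname{sgn}(\sum_{t\le T}F_t)$.

The idea is to regard each $f_\alpha$ as two advisers, who recommend the label $\sigma$ with confidence $(1+\sigma f_\alpha)^2/4$. These confidences are nonnegative quadratic forms, so one eigenvalue bound controls all of them.

The tools have earlier sources. The matrix exponential and its trace potential come from [10], the logarithmic update from [11], and advisers with confidences from [12, 13]. Squares of polynomials were used in [14] to certify that a halfspace is not optimal.

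## 1 Results

The first result is an error bound in which the dimension of $H$ does not appear. It does not need independent inputs.

**Theorem 1.** Let $(x_t,y_t)$ be any random sequence in $X\times Y$. Put $\mu_t=E(y_t\mid x_1,y_1,\dots,y_{t-1},x_t)$ and $b_t=\operatorname{sgn}(\mu_t)$. For every $\alpha\in H$ and $0<h\le1$,
$$E\sum_{t=1}^T|\mu_t|\big(1-b_tF_t(x_t)\big)\le E\sum_{t=1}^T\Big[5\max\{|\mu_t|,h\}(f_\alpha(x_t)-b_t)^2+10h\mathbf 1_{\{|\mu_t|<h\}}\Big]+\frac{96(1+\|\alpha\|^2)\log T}{h}.\tag{1.1}$$
In particular, for independent samples from $\rho$,
$$E\Delta(C_T)\le5\int_X\max\{|f_\rho|,h\}(f_\alpha-f_c)^2d\rho_X+10h\,\rho_X\{|f_\rho|<h\}+\frac{96(1+\|\alpha\|^2)\log T}{hT}.\tag{1.2}$$

The left side of (1.1) is twice the expected number of mistakes in excess of those of the Bayes predictions $b_t$. Sections 2 and 3 contain the proof.

**Definition 1.** We say that $\rho$ has *bounded approximants* with exponent $\beta$ if, for some $B\ge1$ and all $0<\lambda\le1$,
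$$\inf\Big\{\int_X|f_\rho|\,|f_\alpha-f_c|\,d\rho_X+\lambda\|\alpha\|^2:\ |f_\alpha|\le B\ \ \rho_X\text{-a.e.}\Big\}\le c\lambda^\beta.\tag{1.3}$$

For $B=1$ the integral is exactly the excess hinge risk. The approximants constructed in [6] are bounded in this way.

**Theorem 2.** Let $0<\beta\le1$, $0\le q\le\infty$ and
$$\theta=\theta(\beta,q)=\Big(\frac1\beta+\frac1{q+1}\Big)^{-1}.$$

(1) Assume (0.4), and either (1.3) or (0.3) with $p=2$. Then
$$E\Delta(C_T)\le\tilde C\,(\log T/T)^{\theta},\tag{1.4}$$
where $\tilde C$ depends only on $c,B,h_0,q$.

(2) Let $X$ be the unit ball of $\ell^2$, $\Phi(x)=x$ and $c\ge4$. Every learning algorithm has $E\Delta\ge(2T)^{-\theta}/16$ for some $\rho$ satisfying (0.4) and (1.3). If $q=\infty$, this $\rho$ also satisfies (0.3) for every $p$.

The known exponent $\beta/(1+\beta)$ is $\theta(\beta,0)$. Thus (1.4) improves on it for every $q>0$, although the algorithm knows neither $\beta$ nor $q$. The next corollary treats sampled centres and the $L^1$ condition of [1].

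**Corollary 1.** Assume (0.4).

(1) Let $K$ be measurable with $|K|\le1$, and put $L_Kg=\int K(\cdot,u)g(u)\,d\rho_X(u)$. Suppose that, with norms in $L^2_{\rho_X}$,
$$\inf_g\{\|L_Kg-f_c\|^2+\lambda\|g\|^2\}\le c\lambda^\beta,\qquad 0<\lambda\le1.$$
Then (1.4) holds in coefficient space with $m=T$ centres drawn from $\rho_X$ independently of each other and of the sample.

(2) If (0.3) holds with $p=1$ and $\beta>1/3$, then (1.4) holds with exponent $\theta\big(\frac{3\beta-1}{1+\beta},q\big)$. For $q=\infty$ and $\beta>1/2$, this exceeds $\beta/(1+\beta)$.

The remaining results concern bounded noise.

**Definition 2.** Let $X$ be the unit ball of $\ell^2$ and $\Phi(x)=x$. The class $\mathcal P(p,\beta)$ consists of all $\rho$ with $|f_\rho|\ge1/2$ almost everywhere that satisfy (0.3) with $c=4$.

For comparison we record two consequences of known arguments [3, 7]. They are proved in Section 4, along with Theorem 2 and Corollary 1.

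**Proposition A.** For every $p$, an exponential time algorithm has $E\Delta=O((\log T/T)^\beta)$ on $\mathcal P(p,\beta)$. On $\mathcal P(1,\beta)$, algorithm (0.2) with the hinge loss and suitable parameters has $E\Delta=O((\log T/T)^{\beta/(1+\beta)})$.

So the minimax exponent on $\mathcal P(p,\beta)$ is $\beta$ for all $p$. In Section 5 we show that no sharper analysis of (0.1) could reach it.

**Theorem 3.** Let $0<\beta<1$, $p\ge1$ and $\gamma>\beta/(1+\beta)$. There is $c'>0$ such that the following holds for all large $T$. For every convex nonincreasing $\phi:R\to R_+$ and every $\lambda>0$, some $\rho\in\mathcal P(p,\beta)$, satisfying (1.3) with $B=1$ and $c=4$, has
$$E\Delta\big(\operatorname{sgn}(f_{\alpha_{z,\lambda}})\big)\ge c'T^{-\gamma}.$$

The last theorem explains why $L^2$ is special. It uses a labelled form of the hidden direction problem of [15, 16].

**Definition 3.** Fix the law of a pair $(\xi,\mathbf y)\in R\times Y^r$. In the *hidden direction problem* one observes $(z_j,\mathbf y_j)\in R^d\times Y^r$ for $j\le N$, and must decide between two hypotheses.

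- Under $\mathbf Q$, the $z_j$ are standard Gaussian, the $\mathbf y_j$ are copies of $\mathbf y$, and all are independent.
- Under $\mathbf P$, one vector $v$ is drawn uniformly from $\{\pm d^{-1/2}\}^d$. The $(\xi_j,\mathbf y_j)$ are independent copies of $(\xi,\mathbf y)$, and $z_j$ is $\xi_jv$ plus an independent standard Gaussian vector of $v^\perp$.

A sequence of such problems, indexed by $T$, is *low-degree hard* if for some $\tau>0$
$$\sup_G\ E_{\mathbf P}G\big/(E_{\mathbf Q}G^2)^{1/2}\to1.\tag{1.5}$$
Here $G$ ranges over polynomials in the $z_j$ of total degree at most $T^\tau$, with coefficients depending arbitrarily on the labels.

**Theorem 4.** Let $0<\beta<1$, $p\ge1$ and $p\ne2$. There are $\gamma<\beta$ and an explicit low-degree hard sequence of hidden direction problems, of size polynomial in $T$, with the following property. Any learner with $\sup_{\rho\in\mathcal P(p,\beta)}E\Delta=o(T^{-\gamma})$ yields a test whose error probabilities both tend to zero. The test runs the learner once, evaluates its classifier at $N$ points, and otherwise takes polynomial time.

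If $p=1$ and $\beta\le\sqrt5-2$, then $\gamma$ may be any number in $(\beta/(1+\beta),\beta)$.

The proof is in Section 6. Property (1.5) is a standard form of evidence for computational hardness [17, 18], but it does not prove hardness for all algorithms. The following immediate consequence of Theorems 2 and 4 and Proposition A is the only conditional statement in this paper.

**Corollary 2.** Let $0<\beta<1$, and assume that no polynomial time test solves the problems of Theorem 4. Then the minimax exponent on $\mathcal P(p,\beta)$ is attainable in polynomial time if and only if $p=2$. For $p=1$ and $\beta\le\sqrt5-2$, the best polynomial time exponent is exactly $\beta/(1+\beta)$, and (0.2) attains it.

## 2 Bounding the Operator Sequence

Write $r_t^\sigma=y_t(\sigma-F_t(x_t))$. Since $|F_t|\le1$, we have $|r_t^\sigma|\le2$, and (0.6) is well defined.

**Lemma 1.** For every data sequence, every $j$ and every $\alpha\in H$,
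$$\sum_{t=1}^T\sum_{\sigma=\pm1}\Big(\frac{1+\sigma f_\alpha(x_t)}2\Big)^2\Big(r_t^\sigma-\frac{h_j}4(r_t^\sigma)^2\Big)\le\frac{12(1+\|\alpha\|^2)\log T}{h_j}.\tag{2.1}$$

**Proof.** Let $\psi_t=\psi(x_t)$ and $V=\operatorname{span}\{\psi_1,\dots,\psi_T\}$. Each $A_t^{\sigma,j}$ is self-adjoint, maps $V$ into $V$ and vanishes on $V^\perp$. All traces are taken on $V$.

Put $P=\psi_t\otimes\psi_t$ and $n=\|\psi_t\|^2\in(0,1]$. For real $a$,
$$\exp(aP)=I+\frac{e^{an}-1}{n}P,\qquad \frac{e^{an}-1}{n}\le e^a-1,$$
the inequality following from convexity. We use the Golden–Thompson inequality [19]: $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric matrices $A,A'$. It gives
$$\operatorname{tr}\exp(A_{t+1}^{\sigma,j})\le\operatorname{tr}\exp(A_t^{\sigma,j})+\frac{h_j}4r_t^\sigma\langle\psi_t,\exp(A_t^{\sigma,j})\psi_t\rangle.$$
Sum over $\sigma$ and $j$. By (0.5), the last terms add up to
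$$\frac{y_t}4\sum_\sigma(\sigma-F_t(x_t))W_t^\sigma(x_t)=0.$$
Hence $\sum_{\sigma,j}\operatorname{tr}\exp(A_t^{\sigma,j})$ does not increase with $t$. There are at most $T$ indices $j$, so its initial value is at most $2T^2\le T^3$. Every eigenvalue of $A_{T+1}^{\sigma,j}$ is therefore at most $3\log T$.

Apply this to $g=(1,\sigma\alpha)/\sqrt2$, for which $\langle g,\psi_t\rangle=(1+\sigma f_\alpha(x_t))/2$. We obtain
$$\sum_t\Big(\frac{1+\sigma f_\alpha(x_t)}2\Big)^2\log\Big(1+\frac{h_j}4r_t^\sigma\Big)\le\frac32(1+\|\alpha\|^2)\log T.$$
Add the two inequalities for $\sigma=\pm1$, and use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. ∎

The algorithm stores only coefficients. Suppose $A=\sum_{i<t}a_i\psi_i\otimes\psi_i$. Put $\Lambda=\operatorname{diag}(a_i)$, $\Gamma=(\langle\psi_i,\psi_l\rangle)$ and $k=(\langle\psi_i,\psi(x)\rangle)$. Then
$$\langle\psi(x),e^A\psi(x)\rangle=\|\psi(x)\|^2+\sum_{n\ge1}\frac{k^\top\Lambda(\Gamma\Lambda)^{n-1}k}{n!}.$$
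Since $\|A\|\le T$, $O(T)$ terms give $F_t(x)\in[-1,1]$ within $1/T$. Such an error multiplies the sum of traces by at most $1+1/T$ per step, which changes only the constants. Training and evaluation thus take polynomial time, although each step costs more than a step of (0.2).

## 3 Excess Misclassification

**Proof of Theorem 1.** First let $h=h_j$. Fix $t$, drop it from the notation, and put
$$u=1-bF(x)\in[0,2],\qquad e=\frac{1-bf_\alpha(x)}2.$$
In (2.1), the term $\sigma=b$ has weight $(1-e)^2$ and $r^\sigma=buy$. The term $\sigma=-b$ has weight $e^2$ and $r^\sigma=-b(2-u)y$. Let $Z$ be the expectation of the sum of these two terms given the past and $x$. Since $u^2\le2u$,
$$Z\ge(1-e)^2u\big(|\mu|-h/2\big)-e^2\big(2|\mu|+h\big).$$

If $|\mu|\ge h$, we use $(1-e)^2\ge\frac12-e^2$ to get
$$Z\ge\Big(\frac12-e^2\Big)\frac{u|\mu|}2-3|\mu|e^2\ge\frac{u|\mu|}4-4|\mu|e^2.$$

If $|\mu|<h$, we use $(1-e)^2\le2+2e^2$ and $u|\mu|/4\le h/2$ to get
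$$Z\ge-2h-5he^2\ge\frac{u|\mu|}4-\frac{5h}2-5he^2.$$

As $4e^2=(f_\alpha(x)-b)^2$, both cases give
$$u|\mu|\le4Z+5\max\{|\mu|,h\}(f_\alpha(x)-b)^2+10h\mathbf 1_{\{|\mu|<h\}}.$$
Sum over $t$, take expectations and apply Lemma 1. This proves (1.1) for $h=h_j$, with 48 in place of 96. For general $h\ge1/T$, use the $h_j$ lying in $(h/2,h]$. For $h<1/T$ the right side exceeds $2T$, so the bound is trivial.

Finally, $\mathbf 1_{\{C_T\ne f_c\}}\le\frac1T\sum_t(1-f_cF_t)$ pointwise. For independent samples, $F_t$ is independent of $x_t$, and (1.2) follows. ∎

## 4 Error Bounds and Learning Rates

From now on $\kappa=(1-\beta)/\beta$. All our lower bounds verify the approximation conditions through the next lemma.

**Lemma 2.** Let $\alpha^0,\dots,\alpha^l\in H$, and let $e_i$ be the integral in (0.3) at $\alpha^i$. Suppose that $\|\alpha^0\|^2\le3$, $e_l=0$, and $e_{i-1}^\kappa\|\alpha^i\|^2\le3$ for $1\le i\le l$. Then (0.3) holds with $c=4$. The same statement holds for (1.3) if all $|f_{\alpha^i}|\le B$ almost everywhere.

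**Proof.** Take the first $i$ with $e_i\le\lambda^\beta$. If $i=0$, then $\lambda\|\alpha^0\|^2\le3\lambda^\beta$. Otherwise $\lambda^{1-\beta}\le e_{i-1}^\kappa$, so again $\lambda\|\alpha^i\|^2\le3\lambda^\beta$. ∎

**Proof of Theorem 2.** (1) The integral in (1.2) is at most $\int(f_\alpha-f_c)^2d\rho_X$. If $|f_\alpha|\le B$, it is also at most
$$(B+1)\int_X|f_\rho||f_\alpha-f_c|\,d\rho_X+(B+1)^2h\,\rho_X\{|f_\rho|<h\}.$$
For $q<\infty$, take $h=(\log T/T)^{\theta/(q+1)}$ and $\lambda=\log T/(hT)=(\log T/T)^{\theta/\beta}$. Under either assumption, (1.2) is $O(\lambda^\beta+h^{q+1})$, which is (1.4). For $q=\infty$, take $h=h_0$ and $\lambda=\log T/T$.

(2) We use Assouad's method. Put
$$\varepsilon=(2T)^{-\theta},\qquad h=\varepsilon^{1/(q+1)},\qquad w=\varepsilon/h,\qquad d=\lceil\varepsilon^{-\kappa}\rceil.$$
Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_d$. Give $\mathbf e_0$ mass $1-w$ and label $-1$. For $i\ge1$, give $\mathbf e_i$ mass $w/d$ and set $f_\rho(\mathbf e_i)=\sigma_ih$ with $\sigma_i=\pm1$.

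Condition (0.4) holds because $w=h^q$ for finite $q$, and $h=1$ for $q=\infty$. Apply Lemma 2 to $\alpha^0=-\mathbf e_0$ and $\alpha^1=-\mathbf e_0+\sum_i\sigma_i\mathbf e_i$. Their errors are $\varepsilon$ and $0$, and $d+1\le3\varepsilon^{-\kappa}$. This gives (1.3), and also (0.3) when $q=\infty$.

Two of these distributions that differ in one sign have Hellinger affinity at least $1-wh^2/d\ge1-1/(2T)$. Their $T$-fold products $P,P'$ have affinity at least $1/2$. By the Cauchy–Schwarz inequality, $\int\min\{dP,dP'\}\ge1/8$. So for uniformly random signs, any learner misclassifies each $\mathbf e_i$, $i\ge1$, with probability at least $1/16$. Its average excess error is at least $hw/16=\varepsilon/16$. ∎

**Proof of Corollary 1.** (1) Given $g$, take $\alpha=m^{-1/2}(g(\bar x_i))_{i\le m}$. Averaging over the centres gives
$$E\|\alpha\|^2=\|g\|^2,\qquad E\|f_\alpha-f_c\|^2\le\|L_Kg-f_c\|^2+\|g\|^2/m.$$
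Apply (1.2) conditionally on the centres, and choose $h,\lambda$ as above. The claim follows because $1/m=O(\lambda)$.

(2) For $0<\lambda\le1$, choose $\alpha$ with $\int|f_\alpha-f_c|\,d\rho_X+\lambda\|\alpha\|^2\le2c\lambda^\beta$. Since $|f_\alpha-f_c|\le1+\|\alpha\|$,
$$\int_X(f_\alpha-f_c)^2d\rho_X+\lambda^{(1+\beta)/2}\|\alpha\|^2=O(\lambda^{(3\beta-1)/2}).$$
This is (0.3) with $p=2$ and exponent $(3\beta-1)/(1+\beta)$. ∎

**Proof of Proposition A.** Put $\lambda=\log T/T$ and $k=\lfloor20\lambda^{\beta-1}\rfloor$. Choose $\alpha$ at which the expression in (0.3) is at most $5\lambda^\beta$. Each sequence $(a_i)\in\{-1,0,1\}^T$ with at most $k$ nonzero entries defines an expert, who predicts $\operatorname{sgn}\langle\sum_{i<t}a_ix_i,x\rangle$ at time $t$. There are at most $(2T+1)^k$ experts.

Run the perceptron with labels $f_c(x_t)$, using only the rounds where $f_c(x_t)f_\alpha(x_t)\ge1/2$. It makes at most $4\|\alpha\|^2$ updates, so it coincides with an expert. By Markov's inequality, the number $n$ of rounds on which this expert disagrees with $f_c$ satisfies $En\le k+5\cdot2^pT\lambda^\beta$.

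Halve an expert's weight at each of its mistakes. For the analysis, also double all weights at each mistake of $f_c$. An expert who agrees with $f_c$ then keeps its weight. For one who disagrees, the expected factor is at most $\frac34\cdot\frac12+\frac14\cdot2=\frac78$. Let $p_t$ be the weighted fraction of experts who disagree with $f_c$ at $x_t$. Jensen's inequality, applied to the logarithm of the total weight, gives
$$\frac18\sum_tEp_t\le En\,\log2+k\log(2T+1)=O(T\lambda^\beta).$$
The weighted majority at a uniformly random round therefore has $E\Delta\le\frac2T\sum_tEp_t=O(\lambda^\beta)$.

For the second claim, take $\eta_t=1/(\lambda t)$ in (0.2). Then $\|\alpha_t\|\le1/\lambda$, so the stochastic gradients have norm at most 2. For a $\lambda$-strongly convex objective with such gradients, the expected suboptimality of $\alpha_T$ is at most $68(1+\log T)/(\lambda T)$ [3, Theorem 1]. The hinge loss is 1-Lipschitz, and $\Delta$ is at most the excess hinge risk [20]. Hence
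$$E\Delta\le4\lambda^\beta+\frac{68(1+\log T)}{\lambda T}.$$
Now choose $\lambda=(\log T/T)^{1/(1+\beta)}$. ∎

## 5 Lower Bounds for Convex Losses

Theorems 3 and 4 rest on one construction. It hides a rare positive class among negative points that have several different noise levels.

Fix $0<\tau\le1$ and put $r=\lceil3/\tau\rceil$. Let $\pi_\mu(\mathbf y)=\prod_{k=1}^r(1+\mu y_k)/2$ be the law of $r$ independent signs of mean $\mu$. Put $\mu_i=-\frac12-\frac i{2r}$ for $0\le i\le r$. Since $\pi_\mu(\mathbf y)$ is a polynomial of degree $r$ in $\mu$, Lagrange interpolation gives numbers $\ell_i$ with
$$\pi_1=\frac1{r+1}\sum_{i=0}^r\ell_i\pi_{\mu_i}.\tag{5.1}$$
The $\ell_i$ have average 1, so $L=\max_i|\ell_i|\ge1$.

Let $0<s\le1/(4L)$ and $\delta=1/\lfloor1/(2Ls)\rfloor$, so that $2Ls\le\delta\le4Ls$. Given $M>0$ and $\vartheta_i\in[0,1/4]$, let $\nu_i$ be the nonnegative measure with
$$\text{mass }\frac{\vartheta_i}2\text{ at each of }\pm M,\qquad\text{mass }\frac12\Big(1-s\ell_i-\vartheta_i\mp\frac{s\ell_i}\delta\Big)\text{ at }\pm\delta.\tag{5.2}$$
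Let $\tilde\nu_i$ be $\nu_i$ plus the signed mass $s\ell_i$ at the point 1. Then $\tilde\nu_i$ has total mass 1 and mean 0.

An *item* consists of a random type, a number $u$ and labels $\mathbf y\in Y^r$. With probability $s$ the type is $*$, $u=1$ and all labels are $+1$. On the event that the type is $i\in\{0,\dots,r\}$, the pair $(u,\mathbf y)$ is distributed according to the measure $(r+1)^{-1}\nu_i\otimes\pi_{\mu_i}$. The probabilities add up to 1.

**Lemma 3.** The law of $\mathbf y$ is $(r+1)^{-1}\sum_i\pi_{\mu_i}$. The conditional law of $u$ given $\mathbf y$ is a convex combination of the $\tilde\nu_i$. In particular, $E(u\mid\mathbf y)=0$.

**Proof.** By (5.1), the joint law of $(u,\mathbf y)$ equals $(r+1)^{-1}\sum_i\tilde\nu_i\otimes\pi_{\mu_i}$. ∎

For $0<\omega\le1$, take $N=\lceil\omega T^{1+\tau}\rceil$ independent items, and let $S$ be the set of those of type $*$. We shall attach distinct points $\mathbf x_1,\dots,\mathbf x_N$ to the items without using their labels. These define a random distribution $\rho$:

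- a further point $\mathbf x_0$ has mass $1-\omega$ and label $-1$;
- each $\mathbf x_j$ has mass $\omega/N$, with $f_\rho(\mathbf x_j)=1$ for type $*$ and $f_\rho(\mathbf x_j)=\mu_i$ for type $i$.

Thus $|f_\rho|\ge1/2$, and $f_c(\mathbf x_j)=1$ exactly when $j\in S$.

To sample from $\rho$, draw the $T$ indices first. At the $k$-th occurrence of $j\ge1$ use the label $y_{j,k}$, continuing with fresh labels if these run out. Only the first $r-1$ labels of each item are needed, except with probability at most
$$N(T\omega/N)^r\le NT^{-3}\to0.\tag{5.3}$$

**Proof of Theorem 3.** We may assume $\gamma<\beta$. Choose $\tau$ with $1+\tau<\gamma(2+\kappa)$. Take $s=T^{-\gamma}$, $\omega=1$, all $\vartheta_i=0$, and
$$\mathbf x_j=(1,u_j,\mathbf e_j)/\sqrt3\in R\times R\times R^N.$$
With probability $1-o(1)$ we have $|S|\le2sN$. Then $\alpha^0=\sqrt3(-1,0,0)$ has error $O(s)$. The vector $\alpha^1=\sqrt3(-1,2,-2\sum_{j\notin S}u_j\mathbf e_j)$ represents $f_c$ exactly, and
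$$s^\kappa\|\alpha^1\|^2=O(s^\kappa+Ns^{2+\kappa})\to0.$$
By Lemma 2, $\rho$ satisfies both required approximation conditions.

Call the sequence of observed labels of an item its *pattern*. Condition on the indices drawn and on all patterns. By (5.3) we may assume that the patterns have length less than $r$. The $u_j$ remain independent, and they have mean zero by Lemma 3.

Write $\alpha=\sqrt3(a_0,a_1,\zeta)$ and $\lambda'=3\lambda T/2$. Multiply the objective in (0.1) by $T$ and minimize over $\zeta$. What remains is
$$J(a_0,a_1)=\sum_j\Psi_j(a_0+a_1u_j)+\lambda'(a_0^2+a_1^2),\qquad\Psi_j(x)=\min_{\zeta_j}\Big\{\sum_k\phi\big(y_{j,k}(x+\zeta_j)\big)+\lambda'\zeta_j^2\Big\},$$
where $k$ runs over the observed labels. Each $\Psi_j$ is a Moreau envelope, hence convex and differentiable, and it depends only on the pattern of $j$. The minimizer $a^*$ of $J(\cdot,0)$ is also determined by the patterns. Consider
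$$\partial_{a_1}J(a^*,0)=\sum_j\Psi_j'(a^*)u_j,\tag{5.4}$$
and group its terms by pattern.

If a pattern contains $-1$, its items have $u_j=\pm\delta$ with mean zero. The contribution of the group is symmetric, so it is nonnegative with probability at least $1/2$.

If a pattern contains only $+1$, then $\Psi_j'\le0$. We use Feige's inequality [21]: a sum of $n$ independent nonnegative variables of mean 1 is less than $n+1$ with probability at least $1/13$. The variables $1+u_j/\delta$ are nonnegative integers of mean 1. So $\sum u_j\le0$ over the group with probability at least $1/13$, and then its contribution is nonnegative.

There are at most $2^r$ groups, and they are independent. Hence (5.4) is nonnegative with probability at least $13^{-2^r}$. In that case convexity gives $J(a_0,a_1)\ge J(a^*,0)$ whenever $a_1>0$. The unique minimizer of $J$ therefore has $a_1\le0$.

At an unsampled item $\zeta_j=0$, so the learned function equals $a_0+a_1u_j$. When $a_1\le0$, this value is no larger on $S$ than off $S$. So either all unsampled items in $S$ are misclassified, or all unsampled items outside $S$ are. With probability $1-o(1)$ these sets have at least $sN/2$ and $N/2$ elements, and then $\Delta\ge s/2$.

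Thus, with probability at least $13^{-2^r}-o(1)$, the distribution $\rho$ satisfies the required conditions and $\Delta\ge s/2$. Averaging over $\rho$ proves the theorem. ∎

For earlier examples in which label noise defeats every convex potential, see [22].

## 6 Computational Lower Bounds

The atoms at $\pm\delta$ hide the class $S$ from first moments. We now use the atoms at $\pm M$ to hide it from second moments as well. This costs about $sM^{p-2}$ in the integral of (0.3). A suitable $M$ makes that cost much smaller than $s$ precisely when $p\ne2$.

**Lemma 4.** For $0<\beta<1$ and $p\ne2$, there are $0<\gamma<\beta$ and reals $a,b$ such that, with $b_+=\max\{b,0\}$,
$$1-\gamma/\beta<a\le\gamma,\qquad1-\gamma/\beta<\kappa(2-p)b,\qquad b>-a/2,\tag{6.1}$$
$$2(1-\gamma)+a<3\gamma\kappa,\qquad1-\gamma+a+4b_+<2\gamma\kappa.\tag{6.2}$$
If $p=1$ and $\beta\le\sqrt5-2$, every $\gamma\in(\beta/(1+\beta),\beta)$ can be used.

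**Proof.** Take $a=\min\{\beta,1-\beta\}/4$ and $b=\operatorname{sgn}(2-p)\,a/4$. At $\gamma=\beta$ we have $\gamma\kappa=1-\beta$, and all the inequalities are strict. They persist for slightly smaller $\gamma$.

For the second claim take $a=\gamma$ and $b=\beta^2/(1-\beta^2)$. Then (6.1) follows from $\gamma>\beta/(1+\beta)$. At $\gamma=\beta/(1+\beta)$, the non-strict forms of (6.2) read $4\beta\le1$ and $\beta^2+4\beta\le1$. Both hold, and (6.2) becomes strict when $\gamma$ increases. ∎

Fix these numbers, and let $\tau>0$ be small compared with the gaps in the strict inequalities. Constants below may depend on all of them and on $p,\beta$. In the construction of Section 5, take
$$s=T^{-a},\qquad M=T^b,\qquad\omega=T^{a-\gamma},\qquad d=\lceil T^{\gamma\kappa+a-\tau}\rceil,$$
$$\vartheta_i=\frac{2Ls-s\ell_i-(1-s\ell_i)\delta^2}{M^2-\delta^2}.$$
Since $b>-a/2$, for large $T$ we have $0\le\vartheta_i\le4Ls/M^2=o(1)$. With this choice every $\tilde\nu_i$ has second moment $2Ls$.

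Let $n$ be an independent standard Gaussian variable, and put
$$\xi=(u+\delta n)/\varsigma,\qquad\varsigma^2=2Ls+\delta^2.\tag{6.3}$$
The pair $(\xi,\mathbf y)$, together with $d$ and $N$, defines our hidden direction problem. By Lemma 3, $E(\xi\mid\mathbf y)=0$ and $E(\xi^2\mid\mathbf y)=1$. The term $\delta n$ is not needed for the proofs. We include it because exactly discrete hidden directions can be found by lattice reduction [23].

**Lemma 5.** This sequence of problems is low-degree hard.

**Proof.** We follow the Hermite method used in [18]. Let $H_k$ be the orthonormal Hermite polynomials, and put $\chi_k(\mathbf y)=E(H_k(\xi)\mid\mathbf y)$. Then $\chi_0=1$ and $\chi_1=\chi_2=0$.

For a multi-index $\mathbf k$ with $|\mathbf k|=k$, the orthonormal Hermite polynomial $H_{\mathbf k}$ on $R^d$ satisfies
$$E_{\mathbf P}\big(H_{\mathbf k}(z_j)\mid v,\mathbf y_j\big)=\chi_k(\mathbf y_j)\sqrt{k!/\mathbf k!}\;v^{\mathbf k}.$$
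The labels have the same law under both hypotheses. Condition on them, expand $G$ in the Hermite basis, and apply the Cauchy–Schwarz inequality and the multinomial theorem. With $D=T^\tau$ and $v'$ an independent copy of $v$, the square of the supremum in (1.5) is at most
$$\sum_{k_1+\dots+k_N\le D}E\langle v,v'\rangle^{k_1+\dots+k_N}\prod_{j=1}^NE\chi_{k_j}^2.$$
Put $\varrho=\sqrt{D/d}$. Khintchine's inequality gives $|E\langle v,v'\rangle^k|\le\varrho^k$ for $k\le D$. So the sum is at most
$$\exp\Big(N\sum_{3\le k\le D}\varrho^kE\chi_k^2\Big).\tag{6.4}$$

The formula $\sqrt{k!}\,H_k(x)=E(x+\mathrm in)^k$ gives
$$|H_k(x)|\le(|x|+\sqrt k)^k/\sqrt{k!}\le4^k\max\{1,|x|\}^k.$$
By Mehler's formula, $E(H_k(\xi)\mid u)$ is $H_k(u/\sqrt{2Ls})$ times a factor in $[0,1]$ that does not depend on $u$. Integrate against $\tilde\nu_i$, noting that the atoms at $\pm M$ cancel for odd $k$. By Lemma 3,
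$$|\chi_k|\le4^k\Big(2+Ls^{1-k/2}+4LM^{k-2}s^{1-k/2}\mathbf 1_{\{k\text{ even}\}}\Big).$$
With $\bar M=\max\{1,M\}$, we get $\chi_3^2=O(1/s)$ and $\chi_k^2=O(16^k(\bar M^2/s)^{k-2})$ uniformly in $k\ge4$.

Since $\gamma\kappa<1-\gamma$, (6.2) implies $a+4b_+<\gamma\kappa$. Hence $(\varrho\bar M^2/s)^2\le T^{a+4b_+-\gamma\kappa+2\tau}\to0$, and the terms with $k\ge4$ are dominated by a geometric series. The exponent in (6.4) is therefore
$$O\Big(\frac{N\varrho^3}s+\frac{N\varrho^4\bar M^4}{s^2}\Big)=O\Big(T^{1-\gamma+a/2-3\gamma\kappa/2+4\tau}+T^{1-\gamma+a+4b_+-2\gamma\kappa+5\tau}\Big).$$
This tends to zero by (6.2). The choice $G=1$ shows that the supremum is at least 1. ∎

From the observed vectors define
$$\mathbf x_0=\frac{(1,0,0)}{\sqrt3},\qquad\mathbf x_j=\frac1{\sqrt3}\Big(1,\frac{z_j}{2\sqrt d},\mathbf e_j\Big)\in R\times R^d\times R^N\subset\ell^2.$$
Under $\mathbf P$, these points and the hidden types determine $\rho$ as in Section 5.

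**Lemma 6.** With $\mathbf P$-probability $1-o(1)$, all $\|\mathbf x_j\|\le1$, $|S|\ge sN/2$, and $\rho\in\mathcal P(p,\beta)$.

**Proof.** We have $|\xi_j|\le\bar M/\sqrt s+|n_j|$ and $\bar M^2/s=o(\sqrt d)$. Since $N$ is polynomial in $d$, Gaussian tail bounds give $\max_j\|z_j\|\le2\sqrt d$ with probability $1-o(1)$.

Let $u_j'=0$ if $u_j=\pm\delta$, and $u_j'=u_j$ otherwise. Put $\varepsilon_j=\varsigma\xi_j-u_j'$, so that $E\varepsilon_j^2\le2\delta^2$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$,
$$\frac{sN}2\le|S|\le2sN,\qquad\sum_j\varepsilon_j^2\le Ns^2\log T,\qquad\#\{j:|u_j|=M\}\le\frac{Ns\log T}{M^2}.$$
On this event consider
$$\alpha^0=\sqrt3(-1,0,0),\quad\alpha^1=\sqrt3\Big(-1,\,4\varsigma\sqrt d\,v,\,-2\sum_j\varepsilon_j\mathbf e_j\Big),\quad\alpha^2=\sqrt3\Big(-1,\,0,\,2\sum_{j\in S}\mathbf e_j\Big).$$
All three functions equal $-1$ at $\mathbf x_0$. Also $f_{\alpha^1}(\mathbf x_j)=-1+2u_j'$, which equals $f_c(\mathbf x_j)$ unless $|u_j|=M$. Since $\omega s=T^{-\gamma}$, the integrals in (0.3) are
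$$e_0=O(T^{-\gamma}),\qquad e_1=O(T^{-\gamma-(2-p)b}\log T),\qquad e_2=0.$$
The norms satisfy
$$\|\alpha^1\|^2=O\big(1+T^{\gamma\kappa-\tau}+T^{1-\gamma-a+\tau}\log T\big),\qquad\|\alpha^2\|^2=O(T^{1-\gamma+\tau}).$$
Now $1-\gamma-\gamma\kappa=1-\gamma/\beta$, so (6.1) gives $e_0^\kappa\|\alpha^1\|^2\to0$ and $e_1^\kappa\|\alpha^2\|^2\to0$. Lemma 2 completes the proof. ∎

**Proof of Theorem 4.** In view of Lemmas 4 and 5, it remains to construct the test. Form the points $\mathbf x_j$ and generate a training sample as in Section 5. This needs no knowledge of the types. Answer $\mathbf Q$ at once if some $\|\mathbf x_j\|>1$, or if some index $j\ge1$ occurs $r$ or more times. Otherwise run the learner, obtain a classifier $C$, and use the unseen last labels to form
$$\hat S=\{j\ge1:C(\mathbf x_j)=1\},\qquad U=\sum_{j\in\hat S}y_{j,r}.$$
Answer $\mathbf P$ exactly when $U\ge sN/4$. Note that $sN\to\infty$.

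Under $\mathbf Q$, condition on all $z_j$, on the first $r-1$ labels of every item, and on the random choices of the test and the learner. Then $\hat S$ is fixed and the $y_{j,r}$ are independent. By Lemma 3, $\mathbf y_j$ is a mixture of product laws with means at most $-1/2$. So each $y_{j,r}$ has conditional mean at most $-1/2$. By Chebyshev's inequality, the conditional error probability is at most
$$\frac{|\hat S|}{(sN/4+|\hat S|/2)^2}\le\frac2{sN}\to0.$$

Under $\mathbf P$, Lemma 6 and (5.3) show that, outside an event of probability $o(1)$, the training data coincide with an independent sample from some $\rho\in\mathcal P(p,\beta)$. The learner's guarantee and Markov's inequality give $\Delta(C)\le T^{-\gamma}/8=\omega s/8$ with probability $1-o(1)$. Since $\Delta(C)\ge\omega|\hat S\triangle S|/(2N)$, we then have $|\hat S\triangle S|\le sN/4$. All labels of items in $S$ are $+1$, so
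$$U\ge|S|-|\hat S\triangle S|\ge sN/4.$$
Both error probabilities therefore tend to zero. ∎

## 7 Conclusion

Low noise can be exploited in polynomial time without any capacity assumption. For bounded approximants, the online algorithm (0.5)–(0.6) attains the minimax exponent $\beta(q+1)/(\beta+q+1)$ for all $\beta$ and $q$ at once. The scheme (0.1) with a monotone convex loss cannot pass $\beta/(1+\beta)$.

Under bounded noise, the norm in which the Bayes rule is approximated does not affect the minimax exponent. It does affect computation: for $\beta<1$, under the assumption of Corollary 2, only $L^2$ allows that exponent in polynomial time. Under the same assumption and the $L^1$ condition of [1], the gradient algorithm (0.2) has the best polynomial time exponent when $\beta\le\sqrt5-2$. For $\beta>1/2$, Corollary 1 improves on $\beta/(1+\beta)$ unconditionally. We have not determined the best polynomial time exponent for $p=1$ and $\sqrt5-2<\beta<1$.

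## References

[1] TIAN M D, SHENG B H. Convergence analysis of coefficient regularized classification online algorithms.

[2] YING Y M, ZHOU D X. Online regularized classification algorithms[J]. IEEE Trans Inform Theory, 2006, 52: 4775-4788.

[3] SHAMIR O, ZHANG T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes[C]. ICML, 2013. arXiv:1212.1824.

[4] TSYBAKOV A B. Optimal aggregation of classifiers in statistical learning[J]. Ann Stat, 2004, 32: 135-166.

[5] STEINWART I, CHRISTMANN A. Support Vector Machines[M]. New York: Springer, 2008.

[6] STEINWART I, SCOVEL C. Fast rates for support vector machines using Gaussian kernels[J]. Ann Stat, 2007, 35: 575-607.

[7] BEN-DAVID S, PÁL D, SHALEV-SHWARTZ S. Agnostic online learning[C]. COLT, 2009.

[8] DIAKONIKOLAS I, KONTONIS V, TZAMOS C, ZARIFIS N. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

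[9] DIAKONIKOLAS I, DIAKONIKOLAS J, KANE D M, WANG P, ZARIFIS N. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352, 2023.

[10] TSUDA K, RÄTSCH G, WARMUTH M K. Matrix exponentiated gradient updates for on-line learning and Bregman projection[J]. J Mach Learn Res, 2005, 6: 995-1018.

[11] CESA-BIANCHI N, MANSOUR Y, STOLTZ G. Improved second-order bounds for prediction with expert advice[J]. Mach Learn, 2007, 66: 321-352.

[12] BLUM A, MANSOUR Y. From external to internal regret[J]. J Mach Learn Res, 2007, 8: 1307-1324.

[13] GAILLARD P, STOLTZ G, VAN ERVEN T. A second-order bound with excess losses[C]. COLT, 2014. arXiv:1402.2044.

[14] DIAKONIKOLAS I, KONTONIS V, TZAMOS C, ZARIFIS N. Learning halfspaces with Tsybakov noise. arXiv:2006.06467, 2020.

[15] DIAKONIKOLAS I, KANE D M, STEWART A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures[C]. FOCS, 2017.

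[16] DIAKONIKOLAS I, KANE D M. Near-optimal statistical query hardness of learning halfspaces with Massart noise. arXiv:2012.09720, 2020.

[17] KUNISKY D, WEIN A S, BANDEIRA A S. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[18] MAO C, WEIN A S. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

[19] BHATIA R. Matrix Analysis[M]. New York: Springer, 1997.

[20] ZHANG T. Statistical behavior and consistency of classification methods based on convex risk minimization[J]. Ann Stat, 2004, 32: 56-85.

[21] FEIGE U. On sums of independent random variables with unbounded variance and estimating the average degree in a graph[J]. SIAM J Comput, 2006, 35: 964-984.

[22] LONG P M, SERVEDIO R A. Random classification noise defeats all convex potential boosters[J]. Mach Learn, 2010, 78: 287-304.

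[23] ZADIK I, SONG M J, WEIN A S, BRUNA J. Lattice-based methods surpass sum-of-squares in clustering[C]. COLT, 2022.
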